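# Inductive Inference of Erasing TTSP Graph Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A TTSP term graph is a two-terminal series parallel graph in which some edges are variables, each standing for an arbitrary TTSP graph. Takami, Suzuki, Uchida and Shoudai proved that, over infinitely many edge labels, term graphs without repeated variables define a class of languages that is polynomial time inferable from positive data. We ask what happens when variables may be erased. An edge can be erased by deletion (an open circuit) or by contraction (a short circuit), so there are three classes to consider. Firstly, we determine exactly when each is inferable from positive data. Deletion needs one edge label, contraction needs three, and the two together need two. Secondly, we show that none of the three classes is polynomial time inferable, over any alphabet, unless P = NP. For deletion this holds although matching takes polynomial time. Finally, over infinitely many labels, we recover polynomial time inference by forbidding deletions that isolate a vertex.

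**key words:** *inductive inference, erasing patterns, TTSP graph, tell-tale, minimal language problem*

## 1. Introduction

We study languages of Two-Terminal Series Parallel (TTSP) graphs defined by patterns with optional parts. In an electrical network, a component can be left out in two ways: it can be removed, or it can be replaced by a wire. Our purpose is to determine how these two kinds of erasing affect inference from positive data.

Takami et al. [12] introduced TTSP term graphs. These are built from labeled edges and mutually distinct variables by the series operation $*$ and the parallel operation $//$. In their setting, every variable is replaced by a graph with at least one edge. We also allow a variable to be *deleted* or *contracted*. For example, let $g=a*(x//(b*c))*y$. Deleting $x$ and replacing $y$ by $a$ gives $a*b*c*a$. Contracting $y$ and replacing $x$ by $a$ gives $a*(a//(b*c))$. As the first graph shows, erasing can merge different levels of the decomposition of $g$.

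For strings without repeated variables, Shinohara [10] showed that polynomial time inference survives erasing. Table 1 shows that TTSP graphs behave differently. The last column concerns the minimal language (MINL) problem, which asks for a minimal language containing given examples.

**Table 1** The effect of erasing. The first row is from [12].

| Variables may be | Inferable from positive data | Membership | MINL |
|---|---|---|---|
| not erased | always | P | polynomial (infinitely many labels) |
| deleted | always | P | NP-hard |
| deleted or contracted | iff at least 2 labels | NP-complete | NP-hard (at least 2 labels) |
| contracted | iff at least 3 labels | NP-complete | NP-hard (at least 2 labels) |
| deleted, isolating no vertex | always | P | polynomial (infinitely many labels) |

Firstly, we establish the thresholds in the second column. Over two labels, contraction alone makes inference impossible, while allowing deletion as well makes it possible again. The argument of [12] does not apply, because finite thickness fails for all three classes. Its replacement is Lemma 6, which recovers a substitution between two term graphs from the small members of their languages. Secondly, we prove the hardness results. For deletion over infinitely many labels, the MINL problem is NP-hard although both membership and inclusion are in P. Finally, we extend the refinement method of [12] to the last row.

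The closest earlier work on erasing in structured patterns is by Suzuki et al. [11]. They gave polynomial time algorithms for tree patterns whose contractible variables are adjacent to leaves. Reidenbach [8], [9] proved that erasing string patterns are not inferable over two, three or four letters. Mousawi and Zilles [7] recently proved that erasing equal-length patterns, which are inferable over three letters, are not inferable over two. These negative results depend on repeated or related variables, whereas our variables are all independent. Cerna and Kutsia [3] studied the existence of least general generalizations modulo several unit elements. Fernau et al. [4] showed that, for a broad family of classes of string patterns, tractable matching does yield a tractable MINL problem.

Section 2 defines the erasing languages, and Sect. 3 states the results. Inferability is treated in Sect. 4, complexity in Sect. 5, and the tractable form of deletion in Sect. 6.

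## 2. Preliminaries

Let $\Lambda$ be a nonempty, finite or countably infinite set of edge labels. A *two-terminal graph* is a directed multigraph with a designated source and sink, which may coincide. The graph $f*g$ is formed by identifying the sink of $f$ with the source of $g$. The graph $f//g$ is formed by identifying the two sources and the two sinks.

**Definition 1:** An *atom* is a single edge from the source to the sink. It is either a *constant*, labeled by an element of $\Lambda$, or a *variable*. A *term graph* is built from atoms by $*$ and $//$, with no variable repeated. A *TTSP graph* is a term graph without variables, and $\mathcal{TTSP}$ is the set of TTSP graphs.

We write $|g|$ for the number of atoms of $g$, and $\equiv$ for isomorphism up to renaming of variables. For $a\in\Lambda$, the graph $g[a]$ is obtained by replacing every variable with an edge labeled $a$.

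A term graph other than an atom has exactly one of the following forms, with $k\ge2$.

- It is *series*: $g_1*\cdots*g_k$, where the *factors* $g_i$ are not series.
- It is *parallel*: $g_1//\cdots//g_k$, where the *branches* $g_i$ are not parallel.

This decomposition is unique up to the order of branches [12, Lemma 2]. Iterating it gives a tree, whose nodes we call the *nodes* of $g$. The tree can be computed in polynomial time [13], so $\equiv$ can be tested in polynomial time. The *depth* of an atom is its depth in this tree. We regard a non-series term graph as its own only factor, and a non-parallel one as its own only branch.

There are two *degenerate* graphs, both without edges. The graph $\mathbf 0$ consists of two distinct terminals. The graph $\mathbf 1$ consists of one vertex, which is both terminals. Substituting $\mathbf 0$ deletes a variable, and substituting $\mathbf 1$ contracts it.

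**Definition 2:** The *modes* D, C and DC *allow* $\mathbf 0$, $\mathbf 1$, and both, respectively. A *substitution* $\theta$ assigns to each variable a term graph or an allowed degenerate graph. To form $g\theta$, replace each variable by its value, identifying its ends with the terminals of the value, and discard isolated nonterminal vertices. If $f\equiv g\theta$ for a term graph $f$, then $f$ is an *instance* of $g$, written $f\preceq g$. For a mode $\mu$, put
$$L_\mu(g)=\{G\in\mathcal{TTSP}\mid G\preceq g\},\qquad \mathcal L_\mu=\{L_\mu(g)\mid g\text{ is a term graph}\}.$$

We omit $\mu$ when it is clear. In every mode, deciding $G\in L(g)$ is in NP, since one can guess $\theta$.

**Lemma 1:** Suppose that $g\theta$ is a term graph, and let $f$ be a subexpression of any expression for $g$. Then either $f\theta$ is a term graph, and we say that $f$ *survives*, or $f\theta$ is an allowed degenerate graph, and we say that $f$ *vanishes*. A factor of a surviving series node can vanish only to $\mathbf 1$. A branch of a surviving parallel node can vanish only to $\mathbf 0$.

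**Proof.** Evaluate the expression from the bottom up. Compositions of allowed degenerate graphs are allowed degenerate graphs. For a term graph $t$, we have $t*\mathbf 1=\mathbf 1*t=t//\mathbf 0=t$.

The remaining combinations cannot occur. The graph $t//\mathbf 1$ has a directed cycle. Each of $t*\mathbf 0$ and $\mathbf 0*t$ has a nonterminal, nonisolated vertex with no outgoing edge or no incoming edge. These defects persist under further compositions. □

Only constant-free subexpressions can vanish. Each of them can be made to vanish to any allowed degenerate graph, by giving that value to all its variables. We will use the following consequences of Lemma 1 throughout.

- In mode D, every instance of a series term graph with $k$ factors has at least $k$ factors. Hence a surviving branch that is not a variable yields exactly one branch.
- In mode C, every instance of a parallel term graph with $k$ branches has at least $k$ branches. Hence a surviving factor that is not a variable yields exactly one factor.

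Lemma 1 also shows that substitutions compose. Thus $g\preceq h$ implies $L(g)\subseteq L(h)$.

Given $G\equiv h\theta$, call an edge of $G$ *free* if it does not come from a constant of $h$.

**Lemma 2:** Relabeling free edges, or turning them into variables, gives another instance of $h$. In particular, if $g[a]\in L(h)$ and $h$ has no constant labeled $a$, then $g\preceq h$.

**Proof.** Make the changes inside the values of $\theta$. In the second statement, all edges labeled $a$ are free. □

**Definition 3:** The *outline* $\sigma(g)$ is a single variable if $g$ is constant-free. Otherwise it is obtained by making the following replacements at every node that contains a constant. At a parallel node, all constant-free branches together, if there are any, become one variable. At a series node, each maximal run of constant-free factors becomes one variable.

We have $g\preceq\sigma(g)$ and $\sigma(\sigma(g))\equiv\sigma(g)$. Replacing variables by constant-free term graphs does not change the outline.

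We also need the parallel graphs
$$F_0=a//a,\qquad F_{t+1}=(F_t*F_t)//(F_t*F_t),$$
where $a$ is a fixed label. Every edge of $F_t$ has depth $2t+1$.

## 3. Main Results

A class is *inferable from positive data* if some algorithm, reading any enumeration of any language in the class, outputs a sequence of term graphs that converges to one defining that language.

Following Angluin [1] and Shinohara [10], *polynomial time* inference requires three more properties. A hypothesis is output after each example, in time polynomial in the total size of the examples read. Its language contains all those examples. It is changed only when a new example lies outside its language.

A *tell-tale* of $L$ in a class $\mathcal L$ is a finite set $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$. The class has *finite thickness* if each graph belongs to only finitely many of its languages.

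**Proposition 1** (Angluin [2]): An indexed family of nonempty languages with uniformly decidable membership is inferable from positive data if and only if a tell-tale of each language can be effectively enumerated from its index. Finite thickness is sufficient.

None of our three classes has finite thickness. The single edge $a$ belongs to all the languages $L_{\rm D}(a//(x_1*\cdots*x_k))$ and $L_{\rm C}(a*(x_1//\cdots//x_k))$. For mode DC, see the chain in Lemma 3.

**Membership Problem for $\mathcal L_\mu$.**
**Instance:** A term graph $g$ and a TTSP graph $G$.
**Question:** Is $G\in L_\mu(g)$?

**MINL Problem for $\mathcal L_\mu$.**
**Instance:** A nonempty finite set $S$ of TTSP graphs.
**Task:** Find $g$ such that $L_\mu(g)$ is minimal among the languages of $\mathcal L_\mu$ containing $S$.

**Proposition 2** ([1], [10]): A class with finite thickness whose membership and MINL problems are solvable in polynomial time is polynomial time inferable from positive data.

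Conversely, it is well known that a polynomial time learner solves the MINL problem. Give it $S$, and let $h$ be its hypothesis. If $S\subseteq L(g)\subsetneq L(h)$, continue with an enumeration of $L(g)$. The learner then keeps the wrong hypothesis $h$ forever.

We prove the following theorems.

**Theorem 1:**

1. $\mathcal L_{\rm D}$ is inferable from positive data for every $\Lambda$.
2. $\mathcal L_{\rm DC}$ is inferable from positive data if and only if $|\Lambda|\ge2$.
3. $\mathcal L_{\rm C}$ is inferable from positive data if and only if $|\Lambda|\ge3$.

**Theorem 2:**

1. For $\mathcal L_{\rm D}$ and every $\Lambda$, the membership problem is in P and the MINL problem is NP-hard.
2. For $\mathcal L_{\rm C}$ and $\mathcal L_{\rm DC}$, the membership problem is NP-complete for every $\Lambda$. If $|\Lambda|\ge2$, the MINL problem is NP-hard even for $|S|=2$.

Together with Theorem 1, this shows that none of the three classes is polynomial time inferable for any $\Lambda$, unless P = NP.

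Define the mode SD (*strict deletion*) like D, but without discarding isolated vertices. A substitution that isolates a vertex then produces no instance.

**Theorem 3:** For every $\Lambda$, the class $\mathcal L_{\rm SD}$ has finite thickness and its membership problem is in P. If $\Lambda$ is infinite, it is polynomial time inferable from positive data.

## 4. Tell-Tales of Erasing TTSP Graph Languages

In this section, we prove Theorem 1. Infinite alphabets are easy. Choose distinct labels $a,b$ that do not occur in $g$. If $g[a],g[b]\in L(h)$, then $h$ has no constant labeled $a$, so $g\preceq h$ by Lemma 2. Hence $\{g[a],g[b]\}$ is a tell-tale in every mode.

For the rest of the section, $\Lambda$ is finite.

### 4.1 Languages without Tell-Tales

**Lemma 3:** $\mathcal L_{\rm C}$ is not inferable if $|\Lambda|\le2$, and $\mathcal L_{\rm DC}$ is not inferable if $|\Lambda|=1$.

**Proof.** It suffices to write some language of the class as the union of an increasing chain of proper sublanguages in the class. Such a language has no tell-tale.

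For mode C, let $\Lambda=\{a,b\}$, where $a=b$ is permitted. We adapt the familiar observation that a binary string with an $a$ before a $b$ contains $ab$. Put
$$g=x*a*y*b*z,\qquad h_k=x*a*(y_1//y_1')*\cdots*(y_k//y_k')*b*z.$$
Then $L(h_k)\subseteq L(h_{k+1})\subseteq L(g)$.

A member of $L(g)$ has an edge $a$ as a factor and an edge $b$ as a later factor. Choose such a pair as close together as possible. No factor between them is a single edge, so all those factors are parallel. Therefore $L(g)=\bigcup_kL(h_k)$.

On the other hand, $a*F_0*\cdots*F_0*b$, with $k+1$ copies of $F_0$, belongs to $L(g)\setminus L(h_k)$. Indeed, the two constants of $h_k$ must yield its first and last factors, and each $y_i//y_i'$ yields at most one factor.

For mode DC, let $\Lambda=\{a\}$. Put $h_0=a$ and $h_{k+1}=x//(y*h_k*z)$, with new variables at each step. These languages increase. If a factor or a branch of $G$ belongs to $L(h_k)$, then $G\in L(h_{k+1})$. Hence their union is $\mathcal{TTSP}=L(x)$. Substitution never increases the depth of a constant, so every member of $L(h_k)$ has an edge of depth at most $2k$. Thus $F_k\notin L(h_k)$. □

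The second example uses the convention of [12] that all examples are TTSP graphs. The first would remain valid if degenerate graphs were admitted as examples.

### 4.2 Deletion and Contraction Together

**Lemma 4:** $\mathcal L_{\rm DC}$ is inferable if $|\Lambda|\ge2$.

**Proof.** In mode DC, a constant-free term graph can be turned into any term graph, into $\mathbf 0$, or into $\mathbf 1$. Hence $L(h)=L(\sigma(h))$ for every $h$.

Let $n=|g|$ and fix distinct labels $a,b$. Suppose that $\{g[a],g[b]\}\subseteq L(h)\subseteq L(g)$. Given a label $\lambda$, choose $c\in\{a,b\}\setminus\{\lambda\}$. Since $g[c]\in L(h)$ and $h[c]\in L(g)$, the two term graphs have equally many constants labeled $\lambda$. So every edge labeled $\lambda$ in $h[c]$ comes from a constant of $g$, and has depth at most $n$.

Thus $\sigma(h)$ has at most $n$ constants, each of depth at most $n$. Each of its internal nodes contains a constant and has at most $n+1$ variables as children. It follows that $|\sigma(h)|\le n+n^2(n+1)\le3n^3$.

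Now enumerate $g[a]$ and $g[b]$. For each of the finitely many term graphs $f$ with $|f|\le3n^3$, search in parallel for the first member of $L(g)\setminus L(f)$, and enumerate it if it is found. The resulting finite set is a tell-tale of $L(g)$. □

### 4.3 Deletion Alone and Contraction Alone

In modes D and C, a constant-free part need not be equivalent to a variable, and we cannot bound the size of a competing term graph $h$. Instead we compare $g$ and $h$ node by node. The following elementary lemma will pair up their branches.

**Lemma 5:** Let $P_1,\dots,P_k$ and $Q_1,\dots,Q_{k'}$ be nonempty subsets of a finite set $U$. Each of the following conditions implies that the two lists are equal up to order.

1. All the sets differ from $U$, and $|\{i\mid P_i\subseteq Z\}|=|\{j\mid Q_j\subseteq Z\}|$ for every $Z\subsetneq U$.
2. Choosing one element from each $P_i$ gives the same collection of multisets as choosing one element from each $Q_j$.

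**Proof.** The numbers $|\{i\mid P_i\subseteq Z\}|$ determine how often each set $Z$ occurs in the list, by induction on $|Z|$. This proves the first case. In the second, $|\{i\mid P_i\subseteq Z\}|$ is the least number of elements of $Z$, counted with multiplicity, in one of the multisets. So these numbers agree for all $Z\subseteq U$. □

**Definition 4:** Term graphs $g$ and $h$ *agree up to $B$* if one of the following holds.

- Both are non-series, and their languages contain the same non-series graphs with at most $B$ edges.
- Both are non-parallel, and their languages contain the same non-parallel graphs with at most $B$ edges.

Put $M(1)=4$ and $M(n)=(2n)^nM(n-1)$. The point of the next lemma is that its bound does not depend on $h$.

**Lemma 6:** Assume that the mode is D, or that it is C and $|\Lambda|\ge3$. If $g$ and $h$ agree up to $M(|g|)$, then $g\preceq h$.

**Proof.** We use induction on $n=|g|$. Agreement gives $g[a]\in L(h)$ for every label $a$. If $h$ is constant-free, Lemma 2 finishes the proof. So assume that $h$ has a constant. It has at most $n$ of them.

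Let $n=1$. If $g$ is a constant, then $g\in L(h)$ and we are done. If $g$ is a variable, then $L(h)$ contains every single edge, which is impossible when $|\Lambda|\ge2$. When $\Lambda=\{a\}$, the mode is D, and $a\in L(h)$ forces the constant of $h$ to be a branch of $h$. Then $L(h)$ contains neither $a*a$ nor $(a*a)//(a*a)$, contrary to agreement.

Let $n\ge2$, and put $m=M(n-1)\ge n$. Neither $g$ nor $h$ is an atom, so both are series or both are parallel. Except in Claim 1, we apply agreement only to graphs of this same type with at most $2nm$ edges.

**Case 1: both are series in mode D, or both are parallel in mode C.**

Here a *part* means a factor in mode D and a branch in mode C. A graph with only one part is *indecomposable*. Let the parts of $g$ be $g_1,\dots,g_k$, and those of $h$ be $h_1,\dots,h_{k'}$. Substitution cannot decrease the number of parts, so $2\le k'\le k$.

*Claim 1.* If $g$ and $h$ agree up to $B\ge2n^2$ and $k'<k$, then some $h'\preceq h$ has more than $k'$ parts and agrees with $g$ up to $B/(2n)$.

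*Proof of Claim 1.* Some $L(h_j)$ has no indecomposable member with at most $B/n$ edges. Otherwise, composing such members would give a graph in $L(h)$ with $k'$ parts and at most $B$ edges. This graph cannot belong to $L(g)$.

This $h_j$ is not an atom. An instance of $h_j$ in which two of its children survive is indecomposable. Hence exactly one child survives whenever $h_j$ yields a graph with at most $B/(2n)$ edges. It does yield such a graph, since $g[a]\in L(h)$ and $n\le B/(2n)$.

The surviving child is always the same. If two different children survived in two such graphs, every child would be constant-free. Letting just those two survive would then give an indecomposable graph with at most $B/n$ edges.

Call this child $f$. The other children are constant-free. If $f$ were an atom, $L(h_j)$ would contain a single edge. So $f$ has at least two parts. Replace $h_j$ by $f$ to obtain $h'$. Then $h'\preceq h$, and their languages have the same members with at most $B/(2n)$ edges. (*End of Proof of Claim 1*)

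After at most $n-2$ applications of Claim 1, we may assume that $k'=k$ and that $g$ and $h$ agree up to $(2n)^2m$.

Let $P_i$ and $Q_i$ be the sets of indecomposable members of $L(g_i)$ and $L(h_i)$ with at most $m$ edges. Consider the members of $L(g)$ with exactly $k$ parts, each having at most $m$ edges. They are exactly the compositions of one graph from each $P_i$. The corresponding statement holds for $h$ and the $Q_i$. By agreement, the two sets of compositions are equal. They contain $g[a]$, so all $P_i$ and $Q_i$ are nonempty.

In mode D the parts are ordered, and therefore $P_i=Q_i$. In mode C, Lemma 5 gives the same conclusion after renumbering. Thus $g_i$ and $h_i$ agree up to $m$. By induction, $g_i\preceq h_i$ for all $i$, and so $g\preceq h$.

**Case 2: both are parallel in mode D.**

Let $U$ be the set of non-parallel TTSP graphs with at most $m$ edges.

First suppose that none of the branches $g_1,\dots,g_k$ of $g$ is a variable. Then every member of $L(g)$ has at most $k$ branches. No branch of $h$ is a variable either, since otherwise $g[a]//a\in L(h)$. So exactly $k$ branches $h_1,\dots,h_k$ survive under a substitution producing $g[a]$. No other branch can yield a graph $A\in U$, since then $g[a]//A\in L(h)$.

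Compare the members of the two languages having $k$ branches, all in $U$. By Lemma 5, after renumbering, $L(g_i)\cap U=L(h_i)\cap U$. By induction, $g_i\preceq h_i$. The other branches of $h$ can vanish, so $g\preceq h$.

Next suppose that some branch of $g$ is a variable. Then $L(g)$ has a member with $2n$ edges in which at least $n+1$ branches are single edges. This graph belongs to $L(h)$. A series branch cannot yield a single edge, and $h$ has at most $n$ constants. Hence some branch of $h$ is a variable too.

Let $g_1,\dots,g_k$ and $h_1,\dots,h_{k'}$ now be the branches that contain constants, so $k,k'\le n$. Put $P_i=L(g_i)\cap U$ and $Q_j=L(h_j)\cap U$. These sets are nonempty because $g[a]$ belongs to both languages. Each consists of one edge or of series graphs only, so none equals $U$.

Fix $Z\subsetneq U$. Among the parallel members of $L(g)$ with at most $n+2$ branches, all in $U$, the least number of branches in $Z$ is
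$$|\{i\mid P_i\subseteq Z\}|.$$
Indeed, each $g_i$ yields one branch, which gives the lower bound. To attain it, choose that branch outside $Z$ whenever possible. Replace one variable branch by $A//A$ with $A\in U\setminus Z$, and let the remaining branches vanish.

The same formula holds for $h$ and the $Q_j$. By agreement and Lemma 5, $k=k'$ and, after renumbering, $P_i=Q_i$. By induction, $g_i\preceq h_i$. Let a variable branch of $h$ produce all constant-free branches of $g$, and let the other constant-free branches of $h$ vanish. This shows $g\preceq h$.

**Case 3: both are series in mode C.**

The term graph $g$ has a constant, since otherwise $L(h)$ would contain two graphs without a common label. Write
$$g=u_0*p_1*u_1*\cdots*p_k*u_k,\qquad h=v_0*q_1*v_1*\cdots*q_{k'}*v_{k'}.$$
Here the $p_i$ and $q_j$ are the factors containing constants, and $1\le k,k'\le n$. The $u_i$ and $v_j$ are possibly empty runs of constant-free factors, and any of them can vanish. Each $p_i$ and $q_j$ always yields exactly one factor. Since $g[a]$ belongs to both languages, each can yield a factor with at most $n$ edges.

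*Claim 2.* $k=k'$.

*Proof of Claim 2.* Suppose that $k>k'$. Choose $A_i\in L(p_i)$ with at most $n$ edges. The series graph $A_1*\cdots*A_k$ belongs to $L(g)$, and hence to $L(h)$. Under a substitution producing it from $h$, some $A_i$ consists of free edges.

Give all edges of this $A_i$ one label, different from that of some constant of $p_i$. The new graph belongs to $L(h)$ by Lemma 2, and hence to $L(g)$. It has only $k$ factors, so its $i$th factor must belong to $L(p_i)$. This is a contradiction. The case $k'>k$ is symmetric. (*End of Proof of Claim 2*)

*Claim 3.* If $u_j$ is nonempty, then $v_j$ is nonempty and $u_j\preceq v_j$.

*Proof of Claim 3.* We fill the gap with a third letter, a standard device for string patterns (see, e.g., [7]). Pick one constant from each of $q_j$ and $q_{j+1}$, where these exist. Since $|\Lambda|\ge3$, some label $c$ differs from both their labels. The series graph
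$$p_1[a]*\cdots*p_j[a]*u_j[c]*p_{j+1}[a]*\cdots*p_k[a]$$
belongs to $L(g)$, and hence to $L(h)$.

Neither $q_j$ nor $q_{j+1}$ can yield a factor of $u_j[c]$. There are only $k-j$ factors to the right of $u_j[c]$, too few for $q_j,\dots,q_k$. So $q_j$, if it exists, yields a factor to the left. Similarly, $q_{j+1}$, if it exists, yields a factor to the right. Hence each $q_i$ yields $p_i[a]$, and $v_j$ yields $u_j[c]$. Lemma 2 gives $u_j\preceq v_j$. (*End of Proof of Claim 3*)

It remains to show that $p_i$ and $q_i$ agree up to $m$. If $k\ge2$, compare the members with exactly $k$ factors, as in Case 1.

If $k=1$, choose $c$ such that both $p_1$ and $q_1$ have a constant not labeled $c$. For a non-series graph $A$ with at most $m$ edges, consider the series graph $u_0[c]*A*u_1[c]$. It belongs to $L(g)$ exactly when $A\in L(p_1)$. By Claim 3, it belongs to $L(h)$ exactly when $A\in L(q_1)$. So $p_1$ and $q_1$ agree up to $m$.

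By induction, $p_i\preceq q_i$ for all $i$. Use Claim 3 where $u_j$ is nonempty, and let $v_j$ vanish elsewhere. This gives $g\preceq h$. □

**Lemma 7:** $\mathcal L_{\rm D}$ is inferable, and $\mathcal L_{\rm C}$ is inferable if $|\Lambda|\ge3$.

**Proof.** The finite set $T=\{G\in L(g)\mid |G|\le M(|g|)\}$ is computable from $g$. Suppose that $T\subseteq L(h)\subseteq L(g)$. Then $g[a]\in L(h)$ and $h[a]\in L(g)$. So in mode D, $g$ is series exactly when $h$ is. In mode C, $g$ is parallel exactly when $h$ is. In either case they agree up to $M(|g|)$, and Lemma 6 gives $L(g)\subseteq L(h)$. Hence $T$ is a tell-tale. □

Lemmas 3, 4 and 7 complete the proof of Theorem 1.

## 5. Complexity of the Membership and MINL Problems

In this section, we prove Theorem 2. The alphabet is again arbitrary.

### 5.1 A Matching Algorithm for Deletion

We extend the bottom-up matching method of [12] from nodes to runs of factors.

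**Lemma 8:** The membership problem for $\mathcal L_{\rm D}$ is in P.

**Proof.** A *segment* of $G$ is a node of $G$, or a nonempty run of consecutive factors of a series node. There are $O(|G|^2)$ segments. Taking the nodes $p$ of $g$ from the bottom up, we decide $H\in L(p)$ for every segment $H$. Atoms are immediate.

If $p$ has factors $p_1,\dots,p_k$, we must cut the factors of $H$ into $k$ nonempty runs, with the $i$th run in $L(p_i)$. Dynamic programming over the cut positions decides whether this is possible.

If $p$ is parallel, join each nonvariable branch $p_i$ to those branches of $H$ that belong to $L(p_i)$. Call a branch of $p$ *required* if it contains a constant. If $p$ has no variable branch, call all branches of $H$ required as well. By Lemma 1, $H\in L(p)$ exactly when this bipartite graph has a matching covering all required vertices. This is decided by maximum weight matching, with each edge weighted by its number of required ends. □

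For infinite $\Lambda$, inclusion is therefore in P too. By Lemma 2, $L(g)\subseteq L(h)$ holds exactly when $g[a]\in L(h)$ for a label $a$ not occurring in $h$.

### 5.2 Hardness of the MINL Problem for Deletion

We show that it is hard to decide whether the examples can share even one constant.

Let $e$ be an edge of a term graph. For each series node above $e$, record the pair $(i,j)$ of the numbers of factors to the left and to the right of the factor containing $e$. These pairs, listed from the root down, form the *profile* of $e$. The sum of all their entries is the *weight* of $e$.

A word $w$ over $\{\ell,r\}$ *fits* $e$ if it can be cut into consecutive blocks, one for each pair of the profile, as follows. The block for $(i,j)$ contains between $\min(1,i)$ and $i$ letters $\ell$, and between $\min(1,j)$ and $j$ letters $r$, in any order. Every block is nonempty.

Using new variables at each step, define
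$$t_\varepsilon=y//a,\qquad t_{\ell w}=y//(x*t_w),\qquad t_{rw}=y//(t_w*x).$$

**Lemma 9:**

1. If $h$ has a constant, then there is a word that fits an edge of every member of $L_{\rm D}(h)$.
2. If $w$ fits an edge of $G$ labeled $a$, then $G\in L_{\rm D}(t_w)$.

**Proof.** (1) Fix a constant $e$ of $h$, and write $\ell^ir^j$ for each pair $(i,j)$ of its profile. We show that the concatenated word fits $e$ in every instance, by induction from $e$ up to the root.

A parallel node changes neither the word nor the profile. At a series node with pair $(i,j)$, the other factors yield $i'\ge i$ factors on the left and $j'\ge j$ on the right. Here $i'=0$ if $i=0$, and $j'=0$ if $j=0$.

If the factor containing $e$ yields a non-series graph, then $(i',j')$ is a new first pair, with block $\ell^ir^j$. Otherwise $(i',j')$ is added to the existing first pair, and we prefix $\ell^ir^j$ to its block. In both cases the required bounds hold.

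(2) We use induction on $|w|$. If $w$ is empty, the edge is a branch of $G$, so $G\in L(t_\varepsilon)$.

Otherwise, by symmetry, let $w=\ell w'$. The branch containing the edge is series. Give all other branches to $y$, deleting $y$ if there are none. If the first block of $w$ contains a second $\ell$, give $x$ the first factor of this branch. If not, give $x$ all factors to the left of the one containing the edge. The word $w'$ fits the edge in what remains, which therefore belongs to $L(t_{w'})$. □

**Lemma 10:** The MINL problem for $\mathcal L_{\rm D}$ is NP-hard for every $\Lambda$.

**Proof.** For a sequence $\pi$ of pairs from $\{(1,0),(0,1),(1,1)\}$, define
$$Z(\varepsilon)=a,\qquad Z((i,j)\pi)=\Box^{\,i}*(\Box//Z(\pi))*\Box^{\,j}.$$
Each $\Box$ is a placeholder, and $\Box^0$ is omitted. The innermost edge $a$ is called *special*. In $Z(\pi)$ it has profile $\pi$.

Replace each placeholder by one of $F_0,\dots,F_4$. As $F_t$ is parallel, this does not change the profile of any other edge. Each edge of the inserted $F_t$ has the profile of the placeholder, followed by $t$ pairs $(1,0)$ or $(0,1)$. Thus, for any $\rho$, we can make all nonspecial edges have weight congruent to $\rho$ modulo 5. Call the resulting graph $Z_\rho(\pi)$. Its size is linear in the length of $\pi$.

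The profile of a nonspecial edge has at most one entry 2, and its other entries are at most 1. So every word fitting such an edge has length congruent to $\rho$ or $\rho-1$ modulo 5.

We reduce from satisfiability. Let $\varphi$ be a nonempty set of nonempty clauses over $z_1,\dots,z_n$. Let $\pi_0$ consist of $n$ pairs $(1,1)$. The words fitting an edge with this profile are those of $\{\ell r,r\ell\}^n$. Read them as truth assignments, with $\ell r$ meaning true.

For the literal $z_i$, obtain $\pi_{z_i}$ by replacing the $i$th pair of $\pi_0$ with $(1,0),(0,1)$. For $\neg z_i$, use $(0,1),(1,0)$ instead. The words fitting an edge with profile $\pi_\lambda$ are exactly the assignments satisfying the literal $\lambda$.

Let $S$ consist of $G_0=Z_{2n+2}(\pi_0)$ and, for each clause $K=\{\lambda_1,\dots,\lambda_s\}$, the graph
$$G_K=a\;//\;Z_{2n+4}(\pi_{\lambda_1})\;//\cdots//\;Z_{2n+4}(\pi_{\lambda_s}).$$
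Let $h$ be any solution of the MINL problem for $S$. We show that $h$ has a constant if and only if $\varphi$ is satisfiable.

Suppose that $h$ has a constant. By Lemma 9, some word $w$ fits an edge of every graph in $S$. It is nonempty because $G_0$ is series, so it does not fit the branch $a$ of any $G_K$. Modulo 5, the graph $G_0$ forces $|w|-2n\in\{0,1,2\}$, and each $G_K$ forces $|w|-2n\in\{0,3,4\}$. Hence $|w|-2n$ is divisible by 5, and $w$ fits a special edge in every graph. So $w$ is an assignment satisfying every clause.

Conversely, let $w$ satisfy $\varphi$. By Lemma 9, $S\subseteq L(t_w)$. This language contains no single edge, so it is a proper subset of $\mathcal{TTSP}$. Suppose that $h$ is constant-free. Since $G_K$ has a single edge as a branch, some branch of $h$ is a variable. All other branches can vanish, so $L(h)=\mathcal{TTSP}$. This contradicts minimality. □

### 5.3 Hardness in the Presence of Contraction

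Contraction can merge a parallel node into another one. A similar merging of unordered children underlies the NP-completeness of unordered tree inclusion [6].

**Lemma 11:** The membership problems for $\mathcal L_{\rm C}$ and $\mathcal L_{\rm DC}$ are NP-complete, even if only one label is used.

**Proof.** We reduce from Exact Cover by 3-Sets [5]. Let $X_1,\dots,X_m$ be distinct 3-element subsets of $\{1,\dots,3q\}$. Let $E_e$ be the path of $e+1$ edges labeled $a$, and let $T_j$ be the parallel composition of the three paths $E_e$ with $e\in X_j$. Put
$$G=E_1//\cdots//E_{3q}//(F_0*T_1)//\cdots//(F_0*T_m),$$
$$g=(F_0*y_1)//\cdots//(F_0*y_q)//(x_1*T_1)//\cdots//(x_m*T_m).$$

Given an exact cover, contract $x_j$ for its $q$ sets, and substitute the corresponding $T_j$ for $y_1,\dots,y_q$. Substitute $F_0$ for the other $x_j$. This produces $G$.

Conversely, suppose that $G\equiv g\theta$. By Lemma 1, no variable is deleted. No $y_i$ is contracted, since no branch of $G$ is a single edge. A branch of $g$ whose variable survives yields a series graph with a parallel factor, which is not a path. So the paths $E_e$ come, each exactly once, from the $T_j$ whose $x_j$ is contracted. The corresponding sets form an exact cover. □

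**Lemma 12:** If $g\preceq h$ and $h\preceq g$, then $\sigma(g)\equiv\sigma(h)$.

**Proof.** The two term graphs have equally many constants. Since $g\preceq\sigma(h)$, we have $g\equiv\sigma(h)\theta$ for a substitution introducing no constants.

Apply only the degenerate values of $\theta$ to $\sigma(h)$. By Lemma 1, this gives a term graph $f$. Then $g$ arises from $f$ by substituting constant-free term graphs, so $\sigma(g)\equiv\sigma(f)$. Hence $|\sigma(g)|\le|f|\le|\sigma(h)|$.

By symmetry, equality holds. So no variable was erased, $f\equiv\sigma(h)$, and $\sigma(g)\equiv\sigma(h)$. □

**Lemma 13:** If $|\Lambda|\ge2$, the MINL problems for $\mathcal L_{\rm C}$ and $\mathcal L_{\rm DC}$ are NP-hard for $|S|=2$.

**Proof.** Take $g$ and $G$ from Lemma 11 and a label $b\ne a$. Let $h$ solve the MINL problem for $\{G,g[b]\}$. Since $G\in L(h)$, no constant of $h$ is labeled $b$. So $g\preceq h$ by Lemma 2.

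If $G\in L(g)$, minimality gives $L(h)=L(g)$. Then $h[b]\in L(g)$, so $h\preceq g$. Lemma 12 gives $\sigma(h)\equiv\sigma(g)\equiv g$. Conversely, $\sigma(h)\equiv g$ implies $G\in L(h)\subseteq L(g)$. Thus the polynomial time test $\sigma(h)\equiv g$ decides the exact cover instance. □

Lemmas 8, 10, 11 and 13 prove Theorem 2.

## 6. An Algorithm for Finding a Minimal Language under Strict Deletion

In mode SD, the combination $\mathbf 0*\mathbf 0$ also leaves a permanent defect. So the only variables that can be deleted are those that are branches of parallel nodes. Call them *spare*. Lemma 2 and the composition of substitutions remain valid.

**Proof of Theorem 3.** The algorithm of Lemma 8 decides membership if we declare every nonvariable branch of $p$ required.

Merging two variable branches of a parallel node does not change the language. So we may assume that each parallel node has at most one. Let $\nu(g)$ count the atoms that are not spare. Every $G\in L(g)$ satisfies $|G|\ge\nu(g)$.

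Each factor of a series node contains an atom that is not spare, so there are fewer than $\nu(g)$ series nodes. Each parallel node has a constant or a series node as a child, so there are fewer than $2\nu(g)$ spare variables. Thus $|g|<3|G|$. All labels of $g$ occur in $G$, and finite thickness follows.

Now let $\Lambda$ be infinite. Given $S$, start from a single variable. As long as one of the following refinements keeps $S$ inside the language, apply it.

- **R1:** Replace a variable $x$ by $\lambda//x$, where the label $\lambda$ occurs in $S$.
- **R2:** Replace a variable $x$ by $(y*z)//x$, where $y,z$ are new.
- **R3:** Delete a spare variable.

Each parallel node keeps at most one variable branch. Let $N$ be the least size of a graph in $S$. The sum of $\nu(g)$ and the number of constants is at most $2N$. It is increased by R1 and R2, and is unchanged by R3. Each use of R1 or R2 creates at most one spare variable, and each use of R3 removes one. So there are at most $4N$ refinements, each found by polynomially many membership tests.

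Let $g$ be the output, and suppose that $S\subseteq L(f)\subseteq L(g)$. Using a label that does not occur in $g$, Lemma 2 gives $f\equiv g\theta$ for some $\theta$.

If $\theta(x)=\mathbf 0$, then $f$ is an instance of the result of applying R3 to $x$. If $\theta(x)$ has a constant branch, the same holds for R1. If it has a series branch, the same holds for R2. In each case the algorithm would not have stopped.

Hence every value of $\theta$ is a variable or a parallel composition of variables, and $L(f)=L(g)$. So the algorithm solves the MINL problem, and Proposition 2 completes the proof. □

## 7. Conclusion

We have classified, for every alphabet, the inferability of TTSP graph languages whose variables may be deleted, contracted, or both. The least sufficient numbers of labels are one, three and two, respectively. Unless P = NP, none of these classes is polynomial time inferable. The theorem of Takami et al. does extend to deletions that isolate no vertex.

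Two questions remain open here. Our tell-tales for modes D and C over finite alphabets are very large, and we do not know whether tell-tales of polynomial size exist. We also have not determined the complexity of the MINL problem for strict deletion over finite alphabets.
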